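# N-PERSON DIFFERENTIAL GAMES: PENALTY RATES WITHOUT SMALLNESS OR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen, Mills, Zheng and Shaw proved first order convergence of a min-max penalty method for linear differential games whose control matrices are small. We analyze the method for nonlinear games with convex control constraints and without smallness or uniqueness. We assume Lipschitz first derivatives, coercive costs and a pointwise Legendre condition, and we seek the strategy in a ball containing an equilibrium. If the dynamics are affine and each player's problem is strongly convex, the error is $O(\varepsilon)$ for almost every initial state. Without convexity it is $O(\varepsilon^{1/2})$ for almost every initial state, and $O(\varepsilon)$ if the terminal costs are also generic. For convex games whose equilibria lie in the ball, a degeneracy of order $k$ gives $O(\varepsilon^{1/(2k-1)})$. All three exponents are sharp. We also derive a rule for the equilibrium selected, and finite element estimates for linear quadratic games with a unique equilibrium.

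## §0. Introduction

The open-loop Nash equilibria of a differential game, when they exist, solve a min-max problem for the Nikaidô–Isoda function [16]. Chen, Mills, Zheng and Shaw [7] replaced the $N+1$ differential constraints of that problem by quadratic penalties, following the approach of Balakrishnan [2] and Polyak [17]. Their main result [7, Theorem 1.2] produces a critical point of the penalized functional within $O(\varepsilon)$ of the solution. It requires linear dynamics, unconstrained controls, a strictly convex-concave functional, vanishing mixed derivatives and small control matrices. The smallness condition could not be verified for the examples computed in [7].

Among later work, the closest estimate known to us is that of Farrell, Neilan, Parker and Scott [11, §3]. They prove first order convergence for well-posed linear saddle point systems under inf-sup conditions alone, with a penalty of one sign. For one player, Neuenhofen and Kerrigan [15] bound the optimality gap and the constraint residual without assuming uniqueness. Other penalty schemes for games appear in [13], [14]. We know of no rate for the strategies produced by the method of [7] when the game is nonlinear, has several equilibria, or is degenerate.

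The purpose of this paper is to find these rates. All of them are governed by one map of $\mathbb R^n$, which sends the terminal state of an extremal to its initial state. Two ideas are borrowed. Sard's theorem was used for generic regularity of equilibria by Harsanyi [12]; see Bressan and Nguyen [5] for a generic theory of mean field games. Playing quadratic growth against a Lipschitz perturbation is standard in optimization [4, §4.4].

Our notation is as follows:

- $i$ runs over $1,\dots,N$, and $\ell$ over $0,\dots,N$;
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$;
- $\Omega_i\subset\mathbb R^{m_i}$ is nonempty, closed and convex, and $\Omega=\prod_i\Omega_i$;
- $U_i=L^2(0,T;\Omega_i)$, $U=\prod_iU_i$, and $U_R=\{u\in U:\|u\|\le R\}$;
- $\mathcal X=\{x\in H^1(0,T;\mathbb R^n):x(0)=x_0\}$;
- $u_{-i}=(u_j)_{j\ne i}$, $v^i=(v_i,u_{-i})$, and $X=(x^1,\dots,x^N)$;
- $|\varepsilon|=\max_\ell\varepsilon_\ell$ and $\underline\varepsilon=\min_\ell\varepsilon_\ell>0$.

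The letters $K,c$ denote positive constants independent of $\varepsilon$, and $|\varepsilon|$ is always taken sufficiently small.

The main theorem is proved in §1.

In §2 we treat convex games at the initial states which that theorem leaves out.

In §3 we turn to linear quadratic games, recover [7, Theorem 1.2], and estimate finite element errors.

The examples of §4 show that the fractional exponents cannot be improved.

## §1. The Penalty Theorem for Nonlinear Games. Generic Rates.

Consider the game
$$\dot x=f(t,x,u),\quad x(0)=x_0,\qquad J_i(x,u)=\int_0^Th_i(t,x,u)\,dt+g_i(x(T)).\tag{1.1}$$
Put $(DE)_0=\dot x-f(t,x,u)$ and $(DE)_i=\dot x^i-f(t,x^i,v^i)$. The functional of [7] is
$$J_\varepsilon(x,u;X,v)=\sum_i\big[J_i(x,u)-J_i(x^i,v^i)\big]+\frac{\|(DE)_0\|^2}{\varepsilon_0}-\sum_i\frac{\|(DE)_i\|^2}{\varepsilon_i}.$$
Fix $R<\infty$ and set
$$\bar J_\varepsilon(x,u)=\sup_{(X,v)\in\mathcal X^N\times U}J_\varepsilon(x,u;X,v),\qquad m_\varepsilon=\inf_{\mathcal X\times U_R}\bar J_\varepsilon .\tag{1.2}$$
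Let $\delta=|\varepsilon|^2\underline\varepsilon$. A *penalty solution* is a point of $\mathcal X\times U_R\times\mathcal X^N\times U$ such that
$$\bar J_\varepsilon(x_\varepsilon,u_\varepsilon)\le m_\varepsilon+\delta,\qquad J_\varepsilon(x_\varepsilon,u_\varepsilon;X_\varepsilon,v_\varepsilon)\ge\bar J_\varepsilon(x_\varepsilon,u_\varepsilon)-\delta .$$
Exact solutions of (1.2) are included. Under the assumptions below, the quantities in (1.2) are finite, so penalty solutions exist.

Write $H_i=h_i+p_i\cdot f$ and $F(t,x,u,p)=(\nabla_{u_i}H_i(t,x,u,p_i))_{i=1}^N$. We assume the following, for some $\alpha>0$.

**(A1)** The functions $f,h_i,g_i$ are measurable in $t$ and $C^1$ in $(x,u)$. On $\mathbb R^n\times\Omega$, uniformly in $t$, their first derivatives are Lipschitz and those of $f$ are bounded. For some $u^0\in\Omega$, the functions $f(\cdot,0,u^0)$ and $\nabla h_i(\cdot,0,u^0)$ are in $L^2$, and $h_i(\cdot,0,u^0)$ is in $L^1$.

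**(A2)** Each $g_i$ is bounded below, and $h_i\ge\alpha|u_i|^2-K|u_{-i}|^2-\omega(t)$ with $\omega\in L^1$.

**(A3)** For all $t,x,p$ and all $u,u'\in\Omega$,
$$(F(t,x,u,p)-F(t,x,u',p))\cdot(u-u')\ge\alpha|u-u'|^2 .$$

The game is called *convex* if, in addition, $f$ is affine in $(x,u)$, each $g_i$ is convex, and $h_i-\frac\alpha2|u_i|^2$ is convex in $(x,u_i)$.

**Remark 1.1** (i) Condition (A3) is a Legendre condition at a single instant. It holds when $f$ is affine in $u$ and each $h_i=h_i(t,x,u_i)$ is uniformly strongly convex in $u_i$. It does not limit the interaction through the state.

(ii) The radius $R$ may be arbitrarily large, and the ball imposes nothing when $\Omega$ is bounded and $R$ is large. Corollary 2.3 gives another case in which it can be removed. Example 1(c) shows that it cannot always be removed.

By (A3), the variational inequality
$$u\in\Omega,\qquad F(t,x,u,p)\cdot(u'-u)\ge0\quad\text{for all }u'\in\Omega$$
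has a unique solution $\varphi(t,x,p)$. It is measurable in $t$, being the limit of the projection iteration. Adding the inequalities for two values of $(x,p)$ shows that $\varphi$ is Lipschitz in $(x,p)$ for bounded $p$. Also $\alpha|\varphi-u^0|\le|F(t,x,u^0,p)|$. Hence the system
$$\dot x=f(t,x,\varphi),\quad-\dot p_i=\nabla_xH_i(t,x,\varphi,p_i),\qquad x(T)=y,\quad p_i(T)=\nabla g_i(y)\tag{1.3}$$
is locally Lipschitz with linear growth, and has a unique solution $(x^y,p^y)$ on $[0,T]$. The maps
$$y\mapsto u^y=\varphi(\cdot,x^y,p^y)\in U,\qquad y\mapsto\Theta(y)=x^y(0)\in\mathbb R^n$$
are locally Lipschitz. We call $x_0$ *regular* if $\Theta$ has a nonsingular derivative at every point of $\Theta^{-1}(x_0)$.

For $u\in U$ and $w\in L^2$, let $x[u,w]\in\mathcal X$ solve $\dot x=f(t,x,u)+w$. Along this trajectory, let $p_i[u,w]$ solve
$$-\dot p_i=\nabla_xH_i(t,x,u,p_i),\qquad p_i(T)=\nabla g_i(x(T)).$$
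Put $I_i(u,w)=J_i(x[u,w],u)$, $I_0=\sum_iI_i$ and $p_0=\sum_ip_i$. We omit $w$ when it is zero. Define
$$V_i(u)=I_i(u)-\inf_{v_i\in U_i}I_i(v^i),\qquad V=\sum_iV_i,$$
$$S_\varepsilon(u)=\frac14\Big(\sum_i\varepsilon_i\|p_i[u]\|^2-\varepsilon_0\|p_0[u]\|^2\Big).$$
The set of equilibria is $E=\{V=0\}$, and we write $E_R=E\cap U_R$. An equilibrium $\hat u$ is *firm* if, for some $\kappa>0$,
$$I_i(v_i,\hat u_{-i})-I_i(\hat u)\ge\kappa\|v_i-\hat u_i\|^2\quad\text{for all }i\text{ and all }v_i\in U_i .$$
With $\hat x=x[\hat u]$, the error of a penalty solution is
$$\operatorname{err}(\hat u)=\|x_\varepsilon-\hat x\|_{H^1}+\|u_\varepsilon-\hat u\|+\sum_i\|x^i_\varepsilon-\hat x\|_{H^1}+\|v_\varepsilon-\hat u\| .$$

**Theorem 1.2** *Assume (A1)–(A3). Let $x_0$ be regular and $E_R\neq\emptyset$. Then $E_R$ is finite, and every penalty solution satisfies*
$$\operatorname{dist}(u_\varepsilon,E_R)\le K|\varepsilon|^{1/2}.\tag{1.4}$$
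*If the points of $E_R$ are firm, then for every penalty solution there is $\hat u\in E_R$ such that*

(i) $\operatorname{err}(\hat u)\le K|\varepsilon|$;

(ii) $\big\|\frac2{\varepsilon_\ell}(DE)_\ell+p_\ell[\hat u]\big\|\le K|\varepsilon|$ *for* $0\le\ell\le N$;

(iii) $V(u_\varepsilon)\le K|\varepsilon|^2$, *and both $m_\varepsilon$ and $S_\varepsilon(\hat u)$ equal* $\min_{E_R}S_\varepsilon+O(|\varepsilon|^2)$.

*Regularity and firmness hold in the following cases.*

(a) *In every game, almost every $x_0\in\mathbb R^n$ is regular.*

(b) *In a convex game, every equilibrium is firm.*

(c) *In any game, replace $g_i(x)$ by $g_i(x)+a_i\cdot x+\frac12c_i|x|^2$. For almost every $(x_0,(a_i),(c_i))\in\mathbb R^n\times\mathbb R^{nN}\times(0,\infty)^N$, the state $x_0$ is regular and every equilibrium is firm.*

**Proof:** We use $w_\ell=(DE)_\ell$ as variables in place of the states. Set
$$I_\ell^\varepsilon(u)=\inf_w\Big[I_\ell(u,w)+\frac{\|w\|^2}{\varepsilon_\ell}\Big],\qquad V_\varepsilon(u)=I_0^\varepsilon(u)-\sum_i\inf_{v_i}I_i^\varepsilon(v^i).\tag{1.5}$$
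Then $m_\varepsilon=\inf_{U_R}V_\varepsilon$. At a penalty solution, each of $u_\varepsilon$, $v_{\varepsilon,i}$ and $w_\ell$ attains its respective infimum within $\delta$. Four lemmas prepare the comparison of $V_\varepsilon$ with $V$.

**Lemma 1.3** *On bounded subsets of $U\times L^2$, the maps $x[u,w]$ and $p_i[u,w]$ are Lipschitz into $H^1$, the function $\nabla_uH_i$ evaluated along them is Lipschitz into $L^2$, and*
$$I_i(u',w')-I_i(u,w)=\langle\nabla_uH_i,u'-u\rangle+\langle p_i[u,w],w'-w\rangle+O(\|u'-u\|^2+\|w'-w\|^2).$$
*If $f$ is affine in $(x,u)$, the constants are global.*

**Proof:** The Lipschitz bounds follow from (A1) and Gronwall's inequality. Let $\Delta$ denote the increment from $(u,w)$ to $(u',w')$, with $p_i=p_i[u,w]$ held fixed. Substitute $h_i=H_i-p_i\cdot(\dot x-w)$ and integrate by parts to get
$$\Delta I_i=\langle p_i,\Delta w\rangle+\int_0^T(\Delta H_i-\nabla_xH_i\cdot\Delta x)\,dt+\Delta g_i-\nabla g_i\cdot\Delta x(T).$$
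Taylor's formula gives the expansion. The bounded set enters only through the product of $\sup|p_i|$ with the Lipschitz constant of $Df$, and this product vanishes for affine $f$. □

**Lemma 1.4** *Uniformly for $u$ in a bounded subset of $U$,*
$$I_\ell^\varepsilon(u)=I_\ell(u)-\frac{\varepsilon_\ell}4\|p_\ell[u]\|^2+O(|\varepsilon|^2).\tag{1.6}$$
*Every $w$ attaining the infimum $I^\varepsilon_\ell(u)$ within $\delta$ satisfies*
$$\|w\|\le K\varepsilon_\ell,\qquad\|2w/\varepsilon_\ell+p_\ell[u]\|\le K|\varepsilon|.\tag{1.7}$$

**Proof:** Let $\psi(w)=I_\ell(u,w)+\|w\|^2/\varepsilon_\ell$, and take such a $w$. Comparison with $\psi(0)$ and (A2) give $\|w\|^2\le K\varepsilon_\ell$. Put $\gamma=p_\ell[u,w]+2w/\varepsilon_\ell$. The step $d=-\varepsilon_\ell\gamma/4$ is bounded, so Lemma 1.3 gives
$$-\delta\le\psi(w+d)-\psi(w)\le\langle\gamma,d\rangle+\frac2{\varepsilon_\ell}\|d\|^2=-\frac{\varepsilon_\ell}8\|\gamma\|^2 .$$
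Thus $\|\gamma\|^2\le8|\varepsilon|^2$. This gives the first bound in (1.7), and the Lipschitz continuity of $p_\ell$ then gives the second. Finally, Lemma 1.3 yields
$$\psi(w)=I_\ell(u)-\frac{\varepsilon_\ell}4\|p_\ell[u]\|^2+\frac{\varepsilon_\ell}4\|2w/\varepsilon_\ell+p_\ell[u]\|^2+O(\|w\|^2),$$
which proves (1.6). □

**Lemma 1.5** *For $u$ in a bounded subset of $U$ and $y=x[u](T)$,*
$$\|u-u^y\|+|\Theta(y)-x_0|\le K\sqrt{V(u)}.\tag{1.8}$$
*If $f$ is affine in $(x,u)$, the constant is global.*

**Proof:** Write $F(\cdot)$ for $F(t,x[u],\cdot,p[u])$, and let $u^*=\varphi(t,x[u],p[u])$. Let $\tilde u$ be the pointwise projection of $u-\tau F(u)$ onto $\Omega$. For a small fixed $\tau\in(0,1]$, Lemma 1.3 gives
$$V(u)\ge\sum_i\big[I_i(u)-I_i(\tilde u_i,u_{-i})\big]\ge(\tau^{-1}-K)\|u-\tilde u\|^2\ge\|u-\tilde u\|^2 .$$

Next we use the usual residual estimate for a strongly monotone variational inequality (cf. [10]). Pointwise in $t$,
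$$F(u^*)\cdot(\tilde u-u^*)\ge0,\qquad F(u)\cdot(\tilde u-u^*)\le\tau^{-1}(u-\tilde u)\cdot(\tilde u-u^*).$$
Together with (A3) and $|F(\tilde u)-F(u)|\le K|\tilde u-u|$, these imply $\alpha|\tilde u-u^*|\le(\tau^{-1}+K)|u-\tilde u|$. Hence $\|u-u^*\|\le K\sqrt{V(u)}$.

The pair $(x[u],p[u])$ therefore satisfies (1.3) with exact terminal values and with a defect of $L^2$ norm at most $K\sqrt{V(u)}$. By Gronwall's inequality, applied backward from $T$, it is uniformly within $K\sqrt{V(u)}$ of $(x^y,p^y)$. Evaluation at $t=0$ and the Lipschitz property of $\varphi$ give (1.8). For affine $f$, all the Lipschitz constants used are global. □

By (A2), there is $R'\ge R$ with the following property. For $u\in U_R$, every $v_i$ which minimizes $I_i(\cdot,u_{-i})$ or $I_i^\varepsilon(\cdot,u_{-i})$ within $1$ has $\|v_i\|\le R'$. It follows from Lemmas 1.3 and 1.4 that $V$ is Lipschitz on bounded sets and that
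$$|V_\varepsilon-V|\le K|\varepsilon|\quad\text{on }U_R.\tag{1.9}$$
Firmness gives a finer comparison.

**Lemma 1.6** *Let $\hat u\in E_R$ be firm, let $u\in U_R$, and put $d=\|u-\hat u\|$. Every $v_i$ which minimizes $I_i(\cdot,u_{-i})$ or $I_i^\varepsilon(\cdot,u_{-i})$ within $|\varepsilon|^2$ satisfies $\|v_i-\hat u_i\|\le K(d+|\varepsilon|)$. Moreover*
$$|V_\varepsilon(u)-V(u)-S_\varepsilon(\hat u)|\le K|\varepsilon|(d+|\varepsilon|).\tag{1.10}$$
*The constant depends on $\hat u$ only through $\kappa$.*

**Proof:** Let $\|v_i\|\le R'$ and $e=\|v_i-\hat u_i\|$. Integrate the gradient of $I_i$ along the segment from $\hat u_i$ to $v_i$, once against $u_{-i}$ and once against $\hat u_{-i}$. The two results differ by at most $Kde$, so
$$I_i(v^i)-I_i(\hat u_i,u_{-i})\ge\kappa e^2-Kde .$$
By (1.6),
$$I_i^\varepsilon(v^i)=I_i(v^i)-\frac{\varepsilon_i}4\|p_i[\hat u]\|^2+O\big(|\varepsilon|(d+e+|\varepsilon|)\big).\tag{1.11}$$
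Comparing a near minimizer of either function with $\hat u_i$, we obtain
$$\kappa e^2\le Kde+K|\varepsilon|(d+e+|\varepsilon|).$$
Hence $e\le K(d+|\varepsilon|)$. Both infima may thus be taken over this range of $e$, on which the remainder in (1.11) is $O(|\varepsilon|(d+|\varepsilon|))$. Summing over $i$ and using (1.6) with $\ell=0$ gives (1.10). □

We now prove the estimates of the theorem. Let $Q\subset\mathbb R^n$ be a closed ball containing $x[u](T)$ for all $u\in U_R$, and put $Y=Q\cap\Theta^{-1}(x_0)$. By (1.8), $E_R\subset\{u^y:y\in Y\}$. Since $x_0$ is regular, the compact set $Y$ is discrete. So $Y$ and $E_R$ are finite.

We have $|\Theta(y)-x_0|\ge c\operatorname{dist}(y,Y)$ on $Q$. Near $Y$ this follows from regularity, and elsewhere from compactness. By (1.8), every $u\in U_R$ is therefore within $K\sqrt{V(u)}$ of some $u^y$ with $y\in Y$.

Since $E_R\ne\emptyset$, (1.9) gives $V(u_\varepsilon)\le K|\varepsilon|$. Each of the finitely many $u^y\notin E_R$, $y\in Y$, has $V(u^y)>0$ or $\|u^y\|>R$. Such a point stays at a positive distance from $u_\varepsilon$ as $|\varepsilon|\to0$. Consequently
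$$d:=\operatorname{dist}(u_\varepsilon,E_R)\le K\sqrt{V(u_\varepsilon)},\tag{1.12}$$
and (1.4) follows.

Suppose now that the points of $E_R$ are firm, and let $\hat u$ be one nearest to $u_\varepsilon$. Applying (1.10) at each point of $E_R$ gives $m_\varepsilon\le\min_{E_R}S_\varepsilon+K|\varepsilon|^2$. Applying it at $u_\varepsilon$ gives
$$V(u_\varepsilon)+S_\varepsilon(\hat u)\le m_\varepsilon+K|\varepsilon|(d+|\varepsilon|).$$
In particular,
$$V(u_\varepsilon)\le K|\varepsilon|(d+|\varepsilon|).\tag{1.13}$$
With (1.12) this forces $d\le K|\varepsilon|$, and (iii) follows from the same inequalities. Lemma 1.6 bounds $v_\varepsilon-\hat u$, (1.7) bounds the $w_\ell$, and Lemma 1.3 then bounds the states and costates. The result is
$$\operatorname{err}(\hat u)+\sum_\ell\Big\|\frac2{\varepsilon_\ell}(DE)_\ell+p_\ell[\hat u]\Big\|\le K(d+|\varepsilon|).\tag{1.14}$$
This proves (i) and (ii).

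For (a)–(c) we use two consequences of Rademacher's theorem and the area formula [9, Ch. 3]. A locally Lipschitz map between open subsets of the same Euclidean space sends null sets to null sets. It also sends to a null set the set of points at which it has no nonsingular derivative. Applied to $\Theta$, the second fact is (a).

In a convex game, $I_i(\cdot,u_{-i})-\frac\alpha2\|\cdot\|^2$ is convex. This gives (b), with $\kappa=\alpha/2$.

To prove (c), write $\mathbf a=(a_i)$ and $\mathbf c=(c_i)$. Solve (1.3) with $p_i(T)=\nabla g_i(y)+q_i$, and call the resulting control and initial state $u^{y,q}$ and $\Theta(y,q)$. Both are locally Lipschitz in $(y,q)$. The map
$$(y,\mathbf a,\mathbf c)\mapsto\big(\Theta(y,(a_i+c_iy)_i),\mathbf a,\mathbf c\big)$$
has a block triangular derivative wherever it is differentiable. Hence $x_0$ is regular for almost every $(x_0,\mathbf a,\mathbf c)$.

Let $\Gamma_i$ be the set of $(y,q,s)$, $s\in\mathbb R$, such that $u_i^{y,q}$ minimizes
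$$J_i+q_i\cdot x(T)+\tfrac12s|x(T)-y|^2\tag{1.15}$$
against $u_{-i}^{y,q}$ from the initial state $\Theta(y,q)$. Here $J_i$ is the unperturbed cost. The set $\Gamma_i$ is closed, because each competing control imposes an inequality between continuous functions of $(y,q,s)$. It is preserved when $s$ increases, because $u^{y,q}$ steers the state to $y$. Thus
$$s_i(y,q)=\inf\{s:(y,q,s)\in\Gamma_i\}\in[-\infty,\infty]$$
is a Borel function. By Fubini's theorem, the set $Z$ of $(y,q,\mathbf c)$ with $c_i=s_i(y,q)$ for some $i$ is null. So is its image under the locally Lipschitz map
$$\Psi(y,q,\mathbf c)=\big(\Theta(y,q),(q_i-c_iy)_i,\mathbf c\big).$$

Take $(x_0,\mathbf a,\mathbf c)\notin\Psi(Z)$. Let $\hat u$ be an equilibrium of the perturbed game with terminal state $y$, and put $q_i=a_i+c_iy$. By Lemma 1.5, $\hat u=u^{y,q}$ and $\Psi(y,q,\mathbf c)=(x_0,\mathbf a,\mathbf c)$. The perturbed cost of player $i$ differs by a constant from (1.15) with $s=c_i$. Hence $c_i\ge s_i(y,q)$, and equality is excluded.

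Let $\rho(v_i)$ be the increase in this perturbed cost when player $i$ deviates to $v_i$, and let $y'$ be the resulting terminal state. Since $(y,q,c_i-2\sigma)\in\Gamma_i$ for some $\sigma>0$, we have
$$\rho(v_i)\ge\sigma|y'-y|^2 .$$
The one-person game obtained by freezing $\hat u_{-i}$ satisfies (A1)–(A3), and its function $V$ is $\rho$. Write $\nu^{y'}$ for its extremal control with terminal state $y'$. Lemma 1.5 for this game gives $\nu^y=\hat u_i$ and, for bounded $v_i$,
$$\|v_i-\hat u_i\|\le\|v_i-\nu^{y'}\|+K|y'-y|\le K\sqrt{\rho(v_i)} .$$
For large $\|v_i\|$, the bound $\|v_i-\hat u_i\|\le K\sqrt{\rho(v_i)}$ follows from (A2). Thus $\hat u$ is firm, and Theorem 1.2 is proved. □

**Remark 1.7** The order in (i) is optimal. Since $f$ is Lipschitz, $\|(DE)_\ell\|\le K\operatorname{err}(\hat u)$. Therefore (ii) gives
$$\operatorname{err}(\hat u)\ge c\sum_\ell\varepsilon_\ell\|p_\ell[\hat u]\|-K|\varepsilon|^2 .$$

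**Remark 1.8** Part (iii) is a selection rule. If all $\varepsilon_\ell$ equal $\varepsilon$, then $S_\varepsilon=-\frac\varepsilon2\sum_{i<j}\langle p_i,p_j\rangle$. For small $\varepsilon$, the equilibrium being approximated therefore maximizes $\sum_{i<j}\langle p_i,p_j\rangle$ over $E_R$.

## §2. Convex Games. Exceptional Initial States.

Let $k\ge1$. We say that $x_0$ has *order at most $k$* if, for each compact $Q\subset\mathbb R^n$,
$$\operatorname{dist}(y,\Theta^{-1}(x_0))^k\le K_Q|\Theta(y)-x_0|,\qquad y\in Q.\tag{2.1}$$
The equilibria may now form a continuum.

**Theorem 2.1** *Let the game be convex, with $\emptyset\ne E\subset U_R$. If $x_0$ has order at most $k$, then every penalty solution satisfies (i) and (ii) of Theorem 1.2 for some $\hat u\in E$, with the right sides replaced by*
$$K|\varepsilon|^{1/(2k-1)}.$$
*Such a $k$ exists whenever $\Omega_i=\mathbb R^{m_i}$ and the data are real analytic on $[0,T]\times\mathbb R^n\times\Omega$.*

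**Proof:** By convexity, $E=\{u^y:\Theta(y)=x_0\}$. The closed set $\Theta^{-1}(x_0)$ is bounded, since it consists of terminal states of controls in $U_R$. So $E$ is compact.

Let $\hat u\in E$ be nearest to $u_\varepsilon$, at distance $d$. As $V$ is bounded on $U_R$, (1.8) and (2.1) give $d^{2k}\le KV(u_\varepsilon)$. All equilibria are firm with the same $\kappa$, so the derivation of (1.13) and (1.14) applies unchanged. Hence
$$d^{2k}\le K|\varepsilon|(d+|\varepsilon|).$$
Either $d\le|\varepsilon|$ or $d^{2k-1}\le2K|\varepsilon|$, and (1.14) gives the estimate.

In the analytic case, $\partial_uF$ is invertible by (A3). Thus $\varphi$ is analytic, and so is $\Theta$. Then (2.1) is the Łojasiewicz inequality [3, §6] on a ball containing the compact set $\Theta^{-1}(x_0)$ in its interior. It extends to every $Q$ by compactness. □

For convex games, $V_\varepsilon$ can also be compared with $V$ on all of $U$.

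**Lemma 2.2** *In a convex game, for all $u\in U$ and with $\mu=1+\|u\|$,*
$$\tfrac12V(u)-K|\varepsilon|^2\mu^2\le V_\varepsilon(u)-S_\varepsilon(u)\le2V(u)+K|\varepsilon|^2\mu^2 .\tag{2.2}$$

**Proof:** The constants in Lemma 1.3 are global. Minimizing $\langle p_\ell[u],w\rangle+(\varepsilon_\ell^{-1}\pm K)\|w\|^2$ gives
$$I_\ell^\varepsilon(u)=I_\ell(u)-\tfrac14\varepsilon_\ell(1+O(\varepsilon_\ell))\|p_\ell[u]\|^2 .$$
With $e_i=\|v_i-u_i\|$, it follows that
$$V_\varepsilon(u)-S_\varepsilon(u)=\sum_i\sup_{v_i}\big[I_i(u)-I_i(v^i)+O(|\varepsilon|(\mu e_i+e_i^2))\big]+O(|\varepsilon|^2\mu^2).$$
The remainder inside the bracket is at most $\frac\alpha4e_i^2+K|\varepsilon|^2\mu^2$ in absolute value.

Let $b_i$ be the best reply to $u_{-i}$. Strong convexity gives $\frac\alpha2\|u_i-b_i\|^2\le V_i(u)$, so the choice $v_i=b_i$ proves the lower bound. The upper bound follows from
$$I_i(u)-I_i(v^i)\le V_i(u)-\tfrac\alpha2\|v_i-b_i\|^2\le2V_i(u)-\tfrac\alpha4e_i^2 .\qquad\square$$

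**Corollary 2.3** *If the game is convex and $|\Theta(y)|\ge c|y|-K$ on $\mathbb R^n$, then Theorems 1.2 and 2.1 hold with $R=\infty$.*

**Proof:** The map $y\mapsto u^y$ is globally Lipschitz, so the global form of (1.8) gives $\|u\|\le K(1+\sqrt{V(u)})$. Since $|S_\varepsilon(u)|\le K|\varepsilon|\mu^2$, (2.2) yields
$$V_\varepsilon(u)\ge c\|u\|^2-K,\qquad m_\varepsilon\le K.\tag{2.3}$$
Thus $E$ and the strategies $u_\varepsilon$ of all unrestricted penalty solutions lie in one fixed ball. These solutions are also penalty solutions for that ball. □

## §3. Linear Quadratic Games. Finite Element Estimates.

In this section $R=\infty$, $\Omega_i=\mathbb R^{m_i}$, $g_i=0$, and
$$f=Ax+Bu+f_0,\quad Bu=\sum_iB_iu_i,\qquad h_i=\tfrac12|C_ix-z_i|^2+\tfrac12M_iu_i\cdot u_i .\tag{3.1}$$
The matrices are bounded and measurable in $t$, the $M_i$ are symmetric and uniformly positive definite, and $f_0,z_i\in L^2$. The game is convex and $\Theta$ is affine. Its linear part is $\Pi=\Xi(0)$, where
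$$\dot\Xi=A\Xi-\sum_iB_iM_i^{-1}B_i^*\Lambda_i,\quad-\dot\Lambda_i=A^*\Lambda_i+C_i^*C_i\Xi,\qquad\Xi(T)=I,\quad\Lambda_i(T)=0.\tag{3.2}$$
There is exactly one equilibrium $\hat u$ if and only if $\det\Pi\ne0$. Criteria of this kind are well known [8]. We write $\hat p_\ell=p_\ell[\hat u]$ and $\sigma_\varepsilon=\sum_\ell\varepsilon_\ell\|\hat p_\ell\|$.

**Theorem 3.1** *Suppose (3.1) has a unique equilibrium. For small $|\varepsilon|$, the functional $J_\varepsilon$ has exactly one critical point. It is the unique exact solution of (1.2), and*
$$c\,\sigma_\varepsilon\le\operatorname{err}(\hat u)\le K\sigma_\varepsilon,\qquad\Big\|\frac2{\varepsilon_\ell}(DE)_\ell+\hat p_\ell\Big\|\le K\sigma_\varepsilon .$$
*The constants do not depend on $x_0,f_0,z_i$.*

**Proof:** In the variable $\zeta=(u,v,w_0,\dots,w_N)$, the critical point equations are
$$\begin{aligned}&M_iu_i+B_i^*\Big(p_0[u,w_0]-\sum_{j\ne i}p_j[v^j,w_j]\Big)=0,&&M_iv_i+B_i^*p_i[v^i,w_i]=0,\\&w_0+\tfrac12\varepsilon_0p_0[u,w_0]=0,&&w_i+\tfrac12\varepsilon_ip_i[v^i,w_i]=0.\end{aligned}\tag{3.3}$$
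The linear part of this affine system is $\mathcal D_0+O(|\varepsilon|)$, where $\mathcal D_0$ is the sum of a coercive and a compact operator.

Suppose $\mathcal D_0\zeta=0$, and consider the game with $x_0,f_0,z_i$ all zero. Then all $w_\ell$ vanish, and each $v_i$ is the best reply to $u_{-i}$. Moreover $(u,v)$ is a critical point of the quadratic form $\sum_i[I_i(u)-I_i(v^i)]$, so the form vanishes there. Its value is $V(u)$. Thus $u$ is an equilibrium, and $\det\Pi\ne0$ gives $u=v=0$. By the Fredholm alternative $\mathcal D_0$ is invertible, and (3.3) is uniformly invertible for small $|\varepsilon|$.

At $\hat\zeta=(\hat u,\hat u,0)$, the residual of (3.3) is $(0,0,(\frac12\varepsilon_\ell\hat p_\ell)_\ell)$. Since $\|\zeta-\hat\zeta\|$ is equivalent to $\operatorname{err}(\hat u)$, the two-sided estimate follows. The second line of (3.3) then gives the multiplier estimate.

Finally, $J_\varepsilon$ is strongly concave in $(v,w_1,\dots,w_N)$ and strongly convex in $w_0$. The quadratic function $V_\varepsilon$ is strongly convex by (2.3). So (1.2) has a unique exact solution, which is a critical point. □

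**Remark 3.2** Theorem 3.1 contains [7, Theorem 1.2], whose hypotheses (B1)–(B7) we read in the $L^2$ spaces where its proof uses them. A Fréchet differentiable superposition operator from $L^2$ to $L^2$ is affine [1, Ch. 3], so (B3) and (B4) make the functional quadratic. Conditions (B5) and (B7) then give the form (3.1), up to a translation of the controls and terms which cancel in $J_\varepsilon$. The smallness condition (B6) serves to invert the linearized optimality system uniformly in $\varepsilon$. This forces $\det\Pi\ne0$, since a null vector of $\Pi$ gives a nonzero solution of the homogeneous system at $\varepsilon=0$.

To compare the two conditions, replace $B$ by $\lambda B$. Smallness covers $\lambda$ near zero. But $\det\Pi$ is an entire function of $\lambda$ which is nonzero at $0$, so Theorem 3.1 covers all $\lambda$ outside a discrete set. When $n=1$, system (3.2) has nonnegative off-diagonal coefficients in reversed time, and $\Pi>0$ always. This includes all the examples in [7, §4].

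We pass to finite elements. Let $W_h$ consist of the possibly discontinuous piecewise polynomials of degree at most $r-1$, $r\ge1$, on a mesh of width $h$. Let $P_h$ be the $L^2$ projection onto $W_h$. We take $u,v$ in $W_h$, and states in $\mathcal X$ with derivatives in $W_h$. For $\theta\in\{0,1\}$, replace $\|(DE)_\ell\|^2$ in $J_\varepsilon$ by
$$\|P_h(DE)_\ell\|^2+\theta\|(I-P_h)(DE)_\ell\|^2 .$$
The choice $\theta=1$ is the scheme of [7, §2] on these spaces. The choice $\theta=0$ is the familiar projection of the constraint; cf. [11, Remark 2.1]. Put
$$\eta_h=\|(I-P_h)\dot{\hat x}\|+\|(I-P_h)\hat u\|+\sum_i\|(I-P_h)\hat p_i\| .$$

**Theorem 3.3** *Suppose (3.1) has a unique equilibrium. If $\theta=1$, suppose also that $A$ and $B$ are Lipschitz in $t$. When $h+|\varepsilon|+\theta h^2/\underline\varepsilon$ is sufficiently small, the discrete functional has a unique critical point, and its error satisfies*
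$$\operatorname{err}(\hat u)\le K\big(\sigma_\varepsilon+\eta_h+\theta h\eta_h/\underline\varepsilon\big),$$
*with $K$ independent of $h$ and $\varepsilon$.*

**Proof:** Let $\mathcal Tq(t)=\int_0^tq$. Then $\|\mathcal T(I-P_h)\|=\|(I-P_h)\mathcal T^*\|\le h$. Hence
$$\mathcal G_h=(I-\mathcal TP_hA)^{-1}\mathcal TP_h$$
exists for small $h$ and differs from $(I-\mathcal TA)^{-1}\mathcal T$ by $O(h)$ in operator norm. In the variables $w_\ell=P_h(DE)_\ell$, the discrete states and costates are
$$x_h[u,w]=x_0+\mathcal G_h(Ax_0+Bu+f_0+w),\qquad p_i^h[u,w]=\mathcal G_h^*C_i^*(C_ix_h[u,w]-z_i).$$
They are uniformly Lipschitz into $H^1$ and $L^2$, respectively. At $(\hat u,0)$ they satisfy
$$\dot x_h-\dot{\hat x}=P_hA(x_h-\hat x)-(I-P_h)\dot{\hat x},$$
$$(I-P_h\mathcal T^*A^*)(p_i^h-\hat p_i)=P_h\mathcal T^*C_i^*C_i(x_h-\hat x)-(I-P_h)\hat p_i .$$
Therefore
$$\|x_h[\hat u,0]-\hat x\|_{H^1}+\|p_i^h[\hat u,0]-\hat p_i\|\le K\eta_h.\tag{3.4}$$

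For $\theta=0$, the discrete equations are (3.3) with $p^h$ in place of $p$, projected by $P_h$. Their linear part is $P_h\mathcal D_0+O(h+|\varepsilon|)$ on $W_h$. For small $h$ we have $\|P_h\mathcal D_0\zeta\|\ge c\|\zeta\|$ on $W_h$. Otherwise there would be unit vectors $\zeta_h$ with $P_h\mathcal D_0\zeta_h\to0$ as $h\to0$. Their weak limit points lie in $\ker\mathcal D_0=\{0\}$, so the compact part of $\mathcal D_0\zeta_h$ tends to zero. This contradicts the coercivity of the other part. By (3.4), the residual at $P_h\hat\zeta$ is $O(\sigma_\varepsilon+\eta_h)$.

For $\theta=1$, the functional has the additional terms $\pm\|d_\ell(\zeta)\|^2/\varepsilon_\ell$. Here
$$d_0=(I-P_h)(Ax_h[u,w_0]+Bu+f_0),$$
and $d_i$ is the same expression at $(v^i,w_i)$. We have $\|(I-P_h)Ax\|\le Kh\|x\|_{H^1}$. Comparing $B$ with a piecewise constant matrix gives $\|(I-P_h)Bu\|\le Kh\|u\|$ for $u\in W_h$. Thus the linear part of $d_\ell$ is $O(h)$. Also $d_\ell(P_h\hat\zeta)=O(\eta_h)$ by (3.4). The additional terms therefore change the linear part of the system by $O(h^2/\underline\varepsilon)$, and its residual by $O(h\eta_h/\underline\varepsilon)$.

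In both cases the system is uniformly invertible, so $\|\zeta-P_h\hat\zeta\|$ is bounded by a constant times the residual. The Lipschitz bound for $x_h$ and (3.4) complete the proof. □

If $\dot{\hat x},\hat u,\hat p_i\in H^r$, then $\eta_h=O(h^r)$. For these degrees, [7, Theorem 2.4] gives $|\varepsilon|+h^r/\underline\varepsilon$, at best $h^{r/2}$, under two assumed inf-sup conditions. Theorem 3.3 needs neither condition. For $\theta=1$ it gains a factor $h$ in the singular term, in the range $h^2\le c\,\underline\varepsilon$. For $\theta=0$ it gives $|\varepsilon|+h^r$ with no relation between the parameters. For a class of one-player problems, the unprojected schemes with such independence were characterized in [6].

## §4. Examples

Throughout, $T=1$. All $\varepsilon_\ell$ equal $\varepsilon$, except in Example 1(c).

**Example 1** (Degenerate convex games.) Let $N=n=2$, $\Omega_i=\mathbb R$, $\dot x_i=u_i$, $x_0=0$ and $h_i=\frac12u_i^2$, with
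$$g_1(y)=\tfrac12(y_1-2y_2)^2+\tfrac12(y_2-1)^2,\qquad g_2(y)=\tfrac12(y_2-2y_1)^2+G(y_2).$$
Here $G$ is convex, and $G'$ is Lipschitz and vanishes only at $0$. The game is convex. Its costates are the constants $\nabla g_i(y)$, and
$$\Theta(y)=\big(2(y_1-y_2),\;2(y_2-y_1)+G'(y_2)\big).$$
The only equilibrium is $\hat u=0$, and $S_\varepsilon(0)=0$. Fix $0<R<\infty$.

For the constant control $u=(s,s)$,
$$p_1=(-s,\,3s-1),\qquad p_2=(2s,\,G'(s)-s).$$
The players' gradients in their own controls are $0$ and $G'(s)$. By strong convexity, $V(u)\le\frac12G'(s)^2$. If $G'(s)=o(s)$, then for small $s>0$,
$$S_\varepsilon(u)=-\tfrac\varepsilon2\big(s-5s^2+(3s-1)G'(s)\big)\le-\tfrac14\varepsilon s .$$
The upper bound in (2.2) gives $m_\varepsilon\le G'(s)^2-\varepsilon s/4+K\varepsilon^2$. The lower bound gives $V_\varepsilon(u_\varepsilon)\ge-K\varepsilon\|u_\varepsilon\|-K\varepsilon^2$. So every penalty solution satisfies
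$$K\|u_\varepsilon\|\ge\frac s4-\frac{G'(s)^2}\varepsilon-K\varepsilon.\tag{4.1}$$

(a) For $k>1$, take $G'(s)=s|s|^{k-1}(1+s^2)^{(1-k)/2}$. Then (2.1) holds, and the data are analytic when $k$ is an odd integer. The choice $s=(\varepsilon/8)^{1/(2k-1)}$ in (4.1) gives
$$\|u_\varepsilon\|\ge c\,\varepsilon^{1/(2k-1)}.$$
The exponent in Theorem 2.1 is therefore sharp.

(b) Take $G'(s)=se^{-1/s^2}$ and $s=|\log\varepsilon|^{-1/2}$. Then (4.1) gives $\|u_\varepsilon\|\ge c|\log\varepsilon|^{-1/2}$. Thus a $C^\infty$ convex game with a unique equilibrium may have no algebraic rate at an exceptional initial state.

(c) Take $G'=\arctan$, so that $x_0=0$ is regular. Let $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\varepsilon_0=4\varepsilon$. As $s\to\infty$, $V(s,s)$ stays bounded, while $S_\varepsilon(s,s)=-\frac54\varepsilon s^2+O(\varepsilon s)$. By (2.2), $\inf_UV_\varepsilon=-\infty$ for all small $\varepsilon$. Hence the ball cannot be omitted from Theorem 1.2.

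**Example 2** (Order one half on an interval of initial states.) Let $N=3$, $n=1$, $\dot x=u_1+u_2$, $\Omega_1=\Omega_2=[-1,1]$ and $\Omega_3=[-10^{-3},10^{-3}]$. Take $R=2$, so that $U_R=U$. Put
$$h_1=\tfrac12u_1^2+16u_3^2(u_1+u_2)^2,\qquad h_2=\tfrac12u_2^2,\qquad h_3=\tfrac12u_3^2 .$$
Let $g_2(y)=\frac12y^2$ and $g_3=0$. Let $g_1$ be smooth with compact support and equal to $-\frac12y^2$ on $[-3,3]$. The matrix $\partial_uF$ differs from the identity by less than $\frac12$ in norm, so (A1)–(A3) hold.

Let $|x_0|<\frac18$. We have $\Theta(y)=y$ for $|y|\le3$, and $|\Theta(y)|>1$ otherwise. So $x_0$ is regular, and the only candidate for an equilibrium is $\hat u=(x_0,-x_0,0)$. It is an equilibrium: players 2 and 3 solve convex problems, and
$$I_1(v_1,\hat u_{-1})=\tfrac12\|v_1\|^2-\tfrac12\Big(\int_0^1v_1\Big)^2\ge0=I_1(\hat u).$$

For $u\in U$, the terminal state $y(u)$ lies in $[-3,3]$. Thus $p_2=-p_1=y(u)$ and $p_0=p_3=0$. By (1.6),
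$$V_\varepsilon(u)=\sum_{i=1}^2\sup_{v_i}\Big[I_i(u)-I_i(v^i)+\frac\varepsilon4y(v^i)^2\Big]+\frac12\|u_3\|^2+O(\varepsilon^2).\tag{4.2}$$

First take $u=(x_0,-x_0,\sqrt{\varepsilon/32})$. For $i=1,2$ and $b=\int_0^1(v_i-u_i)$, direct calculation gives
$$I_i(v^i)-I_i(u)\ge\tfrac\varepsilon2b^2,\qquad y(v^i)^2=(x_0+b)^2\le2x_0^2+2b^2 .$$
Hence
$$m_\varepsilon\le\varepsilon x_0^2+\frac\varepsilon{64}+K\varepsilon^2\le\frac\varepsilon{32}+K\varepsilon^2 .$$

Next let $u\in U$ be arbitrary. The second supremum in (4.2) is nonnegative. We bound the first below by averaging over the two constants $v_1=x_0\pm\frac12$. The mean of $I_1(v^1)$ is $I_1(\hat u_1,u_{-1})+4\|u_3\|^2$. The mean of $y(v^1)^2$ is at least $\frac14$, because the two terminal states differ by $1$. Since $\nabla_{u_1}I_1(\hat u)=0$, we also have $I_1(u)-I_1(\hat u_1,u_{-1})\ge-K\|u-\hat u\|^2$. Therefore
$$V_\varepsilon(u)\ge\frac\varepsilon{16}-K\|u-\hat u\|^2-K\varepsilon^2 .$$

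Comparing the two bounds, every penalty solution satisfies $\|u_\varepsilon-\hat u\|\ge c\sqrt\varepsilon$, for every $|x_0|<\frac18$. So (1.4) is sharp, and for nonconvex games a generic initial state alone does not ensure first order convergence.

## REFERENCES

[1] J. Appell and P. P. Zabrejko, *Nonlinear Superposition Operators*, Cambridge University Press, 1990.

[2] A. V. Balakrishnan, On a new computing technique in optimal control, SIAM J. Control 6 (1968), 149–173.

[3] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] A. Bressan and K. T. Nguyen, Generic properties of first order mean field games, Dyn. Games Appl. 13 (2023), 750–782.

[6] G. Chen, W. H. Mills, S. Sun and D. A. Yost, Sharp error estimates for a finite element-penalty approach to a class of regulator problems, Math. Comp. 40 (1983), 151–173.

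[7] G. Chen, W. H. Mills, Q. Zheng and W.-H. Shaw, N-person differential games, Part II: The penalty method, NASA Contractor Report 166111, ICASE, 1983.

[8] J. C. Engwerda and A. J. T. M. Weeren, The open-loop Nash equilibrium in LQ-games revisited, research report, Tilburg University.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[11] P. E. Farrell, M. Neilan, C. Parker and L. R. Scott, On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems, arXiv:2605.27069, 2026.

[12] J. C. Harsanyi, Oddness of the number of equilibrium points: a new proof, Internat. J. Game Theory 2 (1973), 235–250.

[13] F. Isdaryani, K. Lin and T. Ohtsuka, Numerical penalty method for noncooperative multi-agent generalized Nash differential game, arXiv:2612.36422, 2026.

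[14] C. Kanzow, V. Karl, D. Steck and D. Wachsmuth, The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces, SIAM J. Optim. 29 (2019), 767–793.

[15] M. P. Neuenhofen and E. C. Kerrigan, Dynamic optimization with convergence guarantees, arXiv:1810.04059, 2018.

[16] H. Nikaidô and K. Isoda, Note on non-cooperative convex games, Pacific J. Math. 5 (1955), 807–815.

[17] B. T. Polyak, The convergence rate of the penalty function method, Zh. Vychisl. Mat. Mat. Fiz. 11 (1971), 3–11.
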